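# Bandits, Hashing, and the Optimality of the Haystack Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The haystack dimension of a finite class $\mathcal F$ determines, up to a factor of $\log|\mathcal F|$, how many queries are needed to maximize an unknown member of $\mathcal F$. We ask whether any quantity resembling the VC or Littlestone dimension can do substantially better. For every $\epsilon>0$, we give a deterministic quasi-polynomial-time reduction from satisfiability to approximating the query complexity of a tabulated class within $(\log|\mathcal F|)^{1-\epsilon}$. Under a standard assumption, therefore, no dimension whose witnesses can be checked in quasi-polynomial time achieves this accuracy. The same holds for minimax bandit regret and for the uniform decision tree problem. The proof uses haystacks as hash functions, forcing a learner to commit to a string far longer than $\log|\mathcal F|$. When the number of actions is unrestricted, we also prove an unconditional counterpart.

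## 1 Introduction

In a functional *multi-armed bandit* (MAB) problem, mean payoffs are given by an unknown member of a known class $\mathcal F$. Amin, Kearns and Syed (2011) sought a quantity that would do for these problems what VC dimension does for classification. They isolated a noiseless core, the MAX problem of querying a function until a maximum is hit, and showed that its query complexity lies between $\Omega(\mathrm{HD}(\mathcal F))$ and $O(\mathrm{HD}(\mathcal F)\log|\mathcal F|)$, where HD is their *haystack dimension*. A gap of the same form remains in later and more general theories (Foster et al., 2021, 2023).

The haystack dimension sees only the hardest single stage of a search. One might hope to remove the logarithm with a richer witness, such as a tree of haystacks or a hierarchy of convex programs. We show that this hope fails. Unless $\mathrm{coNP}\subseteq\mathrm{NTIME}(2^{\mathrm{polylog}\,n})$, every lower bound whose witnesses can be checked in quasi-polynomial time is loose by a factor of $(\log|\mathcal F|)^{1-\epsilon}$ on some classes. This holds even with payoffs in $\{0,\frac12,1\}$.

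It matters that the result covers *quasi-polynomial* time. The VC and Littlestone dimensions can be computed in quasi-polynomial time, but under the randomized Exponential Time Hypothesis they cannot be approximated arbitrarily well in polynomial time (Manurangsi and Rubinstein, 2017). Hardness for polynomial time would thus leave room for a sharp dimension of the classical kind.

This is also the source of the difficulty. The best success probability of a $t$-query strategy under a given prior can be found by exhaustive search, in quasi-polynomial time if $t$ is polylogarithmic. A hard class must therefore require far more than $\log|\mathcal F|$ queries. Yet all the answers together carry only $\log|\mathcal F|$ bits, so nearly every answer is known in advance. The hardness has to lie in the choice of queries that find nothing.

Our construction has three parts. First, we hash a polynomial to the set of random needles on its graph. Knowing that there are no *other* needles on the graph requires querying most of it. Second, we use these hashes in a short protocol that proves a formula satisfiable. Third, since a learner can rewind the protocol, we lock each of its steps behind a weaker copy of the whole protocol. This raises the cost of cheating without raising the rate at which the learner gains information.

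## 2 Related Work

The decision-estimation coefficient (Foster et al., 2021, 2023) handles noisy problems up to an estimation term, which is $\log|\mathcal F|$ for finite classes. Chen et al. (2024) and Hanneke and Wang (2025) characterize noisy learnability, with an exponential gap in sample complexity. On the negative side, Hanneke and Yang (2023) show that learnability of an infinite class can be independent of ZFC. Brukhim et al. (2025) rule out dimensions witnessed by restricting the class to a few actions, a format that excludes the haystack dimension itself. They also prove hardness for a succinctly described class. These results do not limit what can be certified from the full table of a finite class.

Under a uniform prior, MAX is the *min-sum set cover with feedback* problem, a special case of Pandora's box with correlations (Chawla et al., 2023). Its exact-learning counterpart is the *uniform decision tree* problem. The best published hardness factor we know for these is $4-\epsilon$ (Feige et al., 2004; Chakaravarthy et al., 2011). Logarithmic hardness is known for decision trees with nonuniform priors or worst-case depth; see Szyfelbein (2026) for an overview. Li et al. (2020) approximate the uniform problem within $O(1/\alpha)$ in time $2^{\tilde O(|\mathcal F|^\alpha)}$. They deduce that superconstant factors are not NP-hard under the Exponential Time Hypothesis (ETH), so a superpolynomial reduction is needed.

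Several of our tools come from cryptography. We use hash-based arguments (Kilian, 1992; Micali, 2000), extraction from oracle queries (Pass, 2003), and tests on encoded slices (Ames et al., 2017). We halve the witness as in sumcheck and inner-product arguments (Lund et al., 1992; Bootle et al., 2016), and analyze rewinding through doomed states (Ben-Sasson et al., 2016; Canetti et al., 2019). The random oracles used in that literature have more entropy than the adversary has queries. The needle hash and the recursive locks let us work with far less.

## 3 Maximizing From Queries (MAX) and Certifiable Dimensions

A class $\mathcal F$ on a finite action set $\mathcal X$ is given by its table of values. An algorithm adaptively chooses queries $x_t$ and sees $f^*(x_t)$. Its query complexity is the maximum over $f^*\in\mathcal F$ of the expected first time that $x_t$ maximizes $f^*$. Let $Q(\mathcal F)$ be the infimum over randomized algorithms. Logarithms are in base 2.

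**Definition 1.** *A function* $\dim$ *on tabulated classes is* certifiable *if* $\{(\mathcal F,d):\dim(\mathcal F)\ge d\}$ *belongs to* $\mathrm{NTIME}(2^{\mathrm{polylog}\,n})$*, where $n$ is the input length.*

The VC, Littlestone and haystack dimensions are certifiable. Their witnesses are a shattered set, a shattered tree and a subclass. So is the value of any linear program that can be written down in quasi-polynomial time.

We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). A formula $\varphi$ is a set of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable of each triple true.

**Theorem 1.** *Fix an integer $c\ge30$, let $v$ be sufficiently large, and put*
$$L=(6v+2)^{c(c+12)},\qquad \Gamma=L^{1-20/c}.$$
*From a formula $\varphi$ on $2^v$ variables one can compute, deterministically in time $2^{O(L)}$, an integer $T\in[2^v,2^L]$ and a class $\mathcal F$ of $2^L$ functions $\mathcal X\to\{0,\frac12,1\}$. Each function has maximum 1, $|\mathcal X|\le2|\mathcal F|$, and:*

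*(a) If $\varphi$ is satisfiable, a deterministic algorithm queries a maximum of every $f^*\in\mathcal F$ within $T/(\Gamma\log^2T)$ rounds.*

*(b) If $\varphi$ is unsatisfiable and $f^*$ is uniform on $\mathcal F$, every randomized algorithm queries a maximum within $T$ rounds with probability at most $1/2$.*

Sections 4–8 prove the theorem, using the following parameters. Let $\ell=3v+1$ and $R=(2\ell)^c$, so that $L=R^{c+12}$ and $\Gamma\le R^{c-8}$. For each *rank* $j\in[c]$, choose a prime $P_j\in[R^{j+4},2R^{j+4}]$. Put
$$k=P_c^{\,v},\qquad T=R^{c-2}k.$$
Asymptotic notation refers to $v\to\infty$ with $c$ fixed. We use throughout that $R\ge v^{30}$, that $\log k=O(v\log v)$, and that $k$ exceeds every fixed power of $R$.

## 4 Haystacks as Hash Functions

Fix a rank $j$, and write $P=P_j$ and $\mathbb F=\mathbb F_P$. Let $K$ be the least multiple of $P^v$ that is at least $k$, so $K<2k$. A *position* is an element of $\mathbb F^v\times[K/P^v]$. A *cell* is a pair $(z,y)$ of a position and an element of $\mathbb F$.

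A *haystack* $H$ is a random set of cells, called *needles*, containing each cell independently with probability $R/k$. To *probe* a cell is to ask whether it is a needle.

Polynomials named $u$ are multilinear over $\mathbb F$ in $d\le v$ variables. They are evaluated at a position using its first $d$ coordinates. The graph $\mathrm{Gr}(u)=\{(z,u(z))\}$ has $K$ cells. By the Schwartz–Zippel lemma, distinct graphs share at most $vK/P$ cells. The *digest* of $u$ is $H\cap\mathrm{Gr}(u)$.

A haystack has only about $RP$ needles, so many polynomials share a digest. The next two lemmas show that a digest nevertheless binds anyone whose probes are limited. Call $u$ *heavy* once at least $2K/3$ cells of its graph have been probed.

**Lemma 1.** *Let $w=R^{j+3}$, and suppose at most $wK$ cells of $H$ are probed adaptively. Except with probability $42w^2e^{-R/4}$, the following hold at all times:*

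*(i) Distinct heavy polynomials have different sets of needles found on their graphs.*

*(ii) If all of $\mathrm{Gr}(u)$ has been probed, then some needle on it was first probed after $u$ became heavy.*

*Proof.* Call $u$ *active* once at least $K/3$ cells of its graph have been probed. If $6w$ polynomials were active, inclusion–exclusion and $P\ge18vw$ would give at least
$$2wK-\binom{6w}{2}\frac{vK}{P}>wK$$
probed cells. So fewer than $6w$ ever become active.

When $u$ becomes active, start a *watch* on the unprobed cells of $\mathrm{Gr}(u)\setminus\mathrm{Gr}(u')$, for each other $u'$ active at that moment. When $u$ becomes heavy, start a watch on the unprobed cells of $\mathrm{Gr}(u)$. A watch is *bad* if $\lceil K/4\rceil$ of its cells get probed before any needle is found among its cells. Given the history at its start, this has probability at most $(1-R/k)^{K/4}\le e^{-R/4}$. There are at most $36w^2+6w\le42w^2$ watches.

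Suppose none is bad. At least $K/3-1$ cells of $\mathrm{Gr}(u)$ are unprobed when $u$ becomes heavy, which gives (ii). For (i), let $u$ become active no earlier than $u'$. Between becoming active and becoming heavy, $u$ has at least $K/3-1$ new cells probed. At most $vK/P\le K/18$ of them lie on $\mathrm{Gr}(u')$, leaving at least $\lceil K/4\rceil$. So a needle is found on $\mathrm{Gr}(u)\setminus\mathrm{Gr}(u')$. □

We say that $H$ *fails* if (i) or (ii) is violated. Let $D$ be a set of cells, all probed by time $t$. The polynomial *extracted* from $D$ at time $t$ is the heavy polynomial, in the prescribed number of variables, whose found needles are exactly $D$. If there is not exactly one, the result is $\bot$.

**Lemma 2.** *Suppose that at some time after $t$ all of $\mathrm{Gr}(u)$ has been probed, $H$ has not failed, and $H\cap\mathrm{Gr}(u)=D$. Then $u$ is the polynomial extracted at time $t$.*

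*Proof.* The needle supplied by (ii) lies in $D$, so it was probed by time $t$. Hence $u$ was heavy at time $t$, and its found needles were exactly $D$. Uniqueness follows from (i). □

## 5 A Protocol for Satisfiability

To check a digest, the verifier reveals the haystack, which destroys its binding property. We therefore hash in many haystacks and reveal only a few. A *bundle* consists of $4R^2$ independent haystacks $H_i$, and a digest for a bundle is a tuple $(D_i)$. To *spot-check* a bundle, the verifier draws $R$ independent uniform indices and reveals those haystacks in full.

For $u$ in $d\ge1$ variables, let $u^a=u(a,\cdot)$ be its *slice* at $a\in\mathbb F$. A *constraint* is an expression
$$G(u)=\sum_{b\in\{0,1\}^d}q_b(u(b)),\qquad \deg q_b\le2,$$
and $u$ *satisfies* it if $G(u)=0$. Splitting the sum by the first bit of $b$ gives constraints $G_0,G_1$ in $d-1$ variables with
$$G(u)=G_0(u^0)+G_1(u^1).\tag{1}$$
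Both $G_0(u^a)$ and $G_1(u^a)$ have degree at most 2 in $a$. Linear combinations of constraints are constraints, and so is $u(z)-y$.

Index the variables of $\varphi$ by $\{0,1\}^v$. The initial list of constraints contains $u(b)^2-u(b)$ for each variable and $u(b)+u(b')+u(b'')-1$ for each triple. Some $u$ satisfies this list exactly when $\varphi$ is satisfiable.

A *state* at level $d$ consists of a list $\mathcal G$ of constraints in $d$ variables, a current bundle $(H_i)$, and a claimed digest $(D_i)$. The initial state has $d=v$ and no bundle, so steps that refer to the bundle are skipped there. Each level $d\ge1$ takes three moves. All of the verifier's draws are uniform and public.

**Move 1.** There are $2R$ fresh bundles, indexed by $a\in[2R]\subset\mathbb F$. The prover sends a claimed digest for each (honestly, that of $u^a$). The verifier spot-checks the *current* bundle and draws $\zeta\in\mathbb F^{d-1}$.

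**Move 2.** For every position $z$ of a needle just revealed, the prover sends a value $y_z$ (honestly, $u(z)$). The verifier requires
$$D_i=\{(z,y)\in H_i:y=y_z\}$$
for each index $i$ drawn. It adds the constraints $u(z)-y_z$ to $\mathcal G$ and labels the constraints $G_S$ by distinct sets $S\subseteq[R]$. It then draws $\rho\in\mathbb F^R$ and sets $G=\sum_S\big(\prod_{i\in S}\rho_i\big)G_S$.

**Move 3.** The prover sends univariate polynomials $g_0,g_1$ of degree at most 2 and $h$ of degree at most 1. Honestly, these are $G_0(u^a)$, $G_1(u^a)$ and $u^a(\zeta)$ as functions of $a$. The verifier requires $g_0(0)+g_1(1)=0$ and draws $a\in[2R]$. The state at level $d-1$ consists of bundle $a$, its claimed digest, and the following constraints on $u'$:
$$G_0(u')-g_0(a),\qquad G_1(u')-g_1(a),\qquad u'(\zeta)-h(a).$$

**Last move** ($d=0$). The prover sends a constant $u$. The verifier spot-checks the current bundle. It accepts if $u$ satisfies $\mathcal G$ and $H_i\cap\mathrm{Gr}(u)=D_i$ for each index drawn.

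There are $\ell$ moves in all. Each message is a string of $R^{c+9}$ bits, so every list has fewer than $2^R$ constraints. The *reply* to a message consists of the verifier's draws and the haystacks revealed. If a message does not parse or a requirement fails, the verifier rejects, and this and all later replies are empty.

Call a haystack *crowded* if it has more than $4RP$ needles. By a Chernoff bound, this has probability at most $e^{-R}$. An uncrowded haystack of rank $j$ can be written in $o(R^{j+6})$ bits. So if none is crowded, honest messages fit their allotted length, and replies can be encoded in $R^{j+7}$ bits.

## 6 The Function Class

A function has no memory, so a learner can try many continuations of one conversation and eventually see a whole bundle. We make this expensive by locking every move.

**Sessions.** A *session of rank 0* holds a uniformly random element of $[k]$. A *session of rank $j\ge1$* is a copy of the protocol with haystacks of rank $j$. Its *nodes* are the sequences of between 1 and $\ell$ messages.

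Every node has its own coins, used for the reply to its last message, and its own *lock*, an independent session of rank $j-1$. Every sequence that is to be followed by Move 1, including the empty one, has its own $2R$ bundles. We take one *top* session of rank $c$, with all its nested locks. There are three *operations*:

- **Probe** any cell of any haystack.
- **Guess** the element held by a session of rank 0. The reply says whether the guess is right, and a right guess *wins* that session.
- **Open** a node and receive the verifier's reply. This is allowed only if the node's lock has been won and its parent, if any, has been opened. Opening a node at which the verifier accepts *wins* the session.

Disallowed operations do nothing, and repeated operations get the same reply. The haystacks, node coins and rank-0 elements are independent random variables, which we call *coordinates*. Their joint law is the *ideal model*. A node is named by at most $c\ell$ messages, so coordinates and operations have names of $R^{c+10}$ bits.

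In the *rounded model*, each coordinate is instead a function of its own $R^{c+10}$ uniform bits. We replace crowded haystacks by the empty set, and then round all probabilities to multiples of $2^{-R^{c+10}}$. After the replacement a coordinate has at most $2^{R^{c+6}}$ values. Its law therefore changes by at most $2e^{-R}$ in total variation.

**Reducing the randomness.** We use the following generator for product sets.

**Fact** (Gopalan et al., 2012). *For $W$ a power of two, $m\ge1$ and $\delta>0$, there is a map from seeds of length $\tilde O(\log(mW/\delta))$ to $[W]^m$, computable in time $\mathrm{poly}(m,W,1/\delta)$, under which every set $S_1\times\dots\times S_m$ has probability within $\delta$ of its uniform measure. Here $\tilde O(x)$ means $x\cdot\mathrm{polylog}\,x$.*

Apply this with $W=m=1/\delta=2^{R^{c+10}}$, and pad the seed to $L$ bits. Each seed $s$ then fixes all coordinates of the rounded model.

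**The table.** A *script* is a nonempty sequence of at most $R$ operations, run from the situation in which nothing has been opened or won. For each script $\pi$ and $i\in[L]$ there is an action $(\pi,i)$. Under seed $s$, set
$$f_s(\pi,i)=\begin{cases}1&\text{if $\pi$ wins the top session,}\\ \tfrac12\cdot(\text{bit $i$ of the last reply})&\text{otherwise,}\end{cases}$$
where replies are padded with zeros. Each seed $s$ also has a *private action*, on which $f_s$ is 1 and all other functions are 0. Let $\mathcal F=\{f_s\}$.

These $2^L$ functions are distinct and have maximum 1. There are at most $2^{R^{c+11}+1}$ scripts, so $|\mathcal X|\le2|\mathcal F|$. The table can be computed in time $2^{O(L)}$.

## 7 Upper Bound for Satisfiable Formulas

*Proof.* (Theorem 1(a)) In each session, play honestly with the multilinear extension of a satisfying assignment. Compute digests by probing whole graphs. Win each lock recursively, trying all $k$ guesses at rank 0. No haystack is crowded, so by (1) the verifier accepts under every seed.

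This strategy visits at most $2\ell^c\le R$ sessions and makes at most $v\cdot8R^3\cdot2k$ probes or guesses in each. Its openings and right guesses number at most $3\ell^c<R$.

To perform an operation by queries, use the script consisting of all earlier openings and right guesses, followed by that operation. Reading the reply takes one query for a probe or guess, and at most $L$ for an opening. The last opening has payoff 1. The number of queries is at most
$$16vR^4k+RL\le R^5k=\frac{T}{R^{c-7}}\le\frac{T}{\Gamma\log^2T}.\qquad\square$$

## 8 Lower Bound for Unsatisfiable Formulas

The argument has two steps. A false proof requires about $R$ openings or a great many probes, so wins become $R$ times rarer with each rank. Replies become only $R$ times longer with each rank, so the whole transcript has a short description. This lets the generator replace true randomness.

Assume $\varphi$ is unsatisfiable. Fix a deterministic *adversary* making at most $B=RT=R^{c-1}k$ operations in the ideal model. Only the first opening of each node is counted. A session of rank $j\ge1$ is *overworked* once it has received more than $R$ openings, or more than $R^jk$ of the adversary's probes. Operations inside its locks do not count toward these limits.

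For the analysis we add an *auditor*, whose probes the adversary does not see. It acts at each opening for Move 1 or the last move that leaves the session not overworked, just before the coins are read.

- At Move 1, it probes all cells of the newly claimed digests and extracts a polynomial in $d-1$ variables from each component. Let $\hat u_a$ be the polynomial extracted in more than half the haystacks of bundle $a$, or $\bot$ if there is none. The *candidates* are the polynomials $u$ with $u^a=\hat u_a$ for at least two $a\in[2R]$. Two slices determine $u$, so there are at most $2R^2$ candidates.
- At the last move, the only candidate is the constant sent.
- In both cases, it then probes every candidate's graph in every haystack of the current bundle.

Until its session is overworked, a haystack of rank $j$ receives at most $R^jK+2R^3K\le R^{j+3}K$ probes. Lemma 1 thus applies to it until it is revealed or its session is overworked. From now on, failure refers only to this period.

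**Lemma 3.** *Certain openings can be designated* lucky *so that:*

*(a) Every session of positive rank that is won without being overworked has a lucky opening.*

*(b) Given the history just before an opening's coins are read, including the auditor's probes, if no haystack has failed then the opening is lucky with probability at most $1/R$.*

*Proof.* Each state below level $v$ has an associated $\hat u$, namely the $\hat u_a$ extracted when its digest was sent. Call the state *doomed* if $\hat u=\bot$ or $\hat u$ violates its list. The initial state is doomed by convention.

We designate an opening lucky only if the session remains not overworked, no ancestor's opening was lucky, and the verifier has not rejected before reading its coins. The rule for Move 3 ensures that the current state is then doomed.

*Move 1 and the last move.* The opening is lucky if some candidate $u$ satisfies $\mathcal G$ and has $H_i\cap\mathrm{Gr}(u)=D_i$ for all indices drawn. At level $v$ this is impossible. At other levels, a candidate satisfying $\mathcal G$ differs from $\hat u$, so it was extracted in at most $2R^2$ haystacks of the current bundle. At most $R^2$ haystacks of that bundle have been revealed. By Lemma 2, the equality fails in all the others, of which there are at least $R^2$. The probability is therefore at most $2R^2(3/4)^R$.

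Move 1 is also lucky if three polynomials $\hat u_a,\hat u_{a'},\hat u_{a''}$, with distinct indices, are not the corresponding slices of one candidate, yet
$$(a'-a'')\hat u_a+(a''-a)\hat u_{a'}+(a-a')\hat u_{a''}\tag{2}$$
vanishes at $\zeta$. For such a triple, (2) is a nonzero multilinear polynomial. This adds probability at most $2R^3v/P$. Since $P\ge R^5$, the total is at most $1/R$.

*Move 2.* Since Move 1 was not lucky, each candidate either violates the old list or has $H_i\cap\mathrm{Gr}(u)\ne D_i$ for some index drawn. In the second case, the verifier's requirement forces $u(z)\ne y_z$ for some $z$. So every candidate violates the enlarged list. The opening is lucky if $G(u)=0$ for some candidate. Each $G(u)$ is a nonzero polynomial in $\rho$ of degree at most $R$, so the probability is at most $2R^3/P\le1/R$.

*Move 3.* The opening is lucky if the new state is not doomed. Suppose three values of $a$ would have this effect. They satisfy $\hat u_a(\zeta)=h(a)$ with $h$ affine, so (2) vanishes at $\zeta$. Since Move 1 was not lucky, one candidate $u$ has $u^a=\hat u_a$ at all three values. For $e\in\{0,1\}$, the quadratics $g_e(a)$ and $G_e(u^a)$ then agree at three points, and hence everywhere. By (1),
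$$G(u)=g_0(0)+g_1(1)=0,$$
so Move 2 was lucky, a contradiction. The probability is thus at most $2/(2R)$.

This proves (b). For (a), if no earlier opening on an accepting path was lucky, then acceptance makes the last one lucky. □

Let $N_j$ be the number of sessions of rank $j$ that the adversary wins.

**Lemma 4.** $E[N_j]\le6\cdot2^jR^{c-1-j}$ *for* $0\le j\le c$.

*Proof.* At most $2B/k$ sessions of rank 0 receive more than $k/2$ guesses. Each of the first $k/2$ guesses in a session not yet won is right with probability at most $2/k$. Hence $E[N_0]\le4R^{c-1}$.

Including the auditor's probes, each operation touches at most $R^4$ haystacks. A haystack is independent of the history when first touched. By Lemma 1, the probability that any fails is at most
$$R^4B\cdot42R^{2c+6}e^{-R/4}\le e^{-R/5}.$$

Let $j\ge1$. Every opened node has its own lock, so there are at most $N_{j-1}$ openings of rank $j$. Thus at most $N_{j-1}/R+B/(R^jk)$ sessions of rank $j$ are overworked. By Lemma 3, the expected number of other sessions won is at most $E[N_{j-1}]/R+Be^{-R/5}$. Therefore
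$$E[N_j]\le\frac2R\,E[N_{j-1}]+2R^{c-1-j}.$$
Induction gives $E[N_j]\le(6\cdot2^j-2)R^{c-1-j}$. □

We now discard the auditor. Call the adversary's transcript *tame* if $N_j<R^{c-j}$ for all $0\le j\le c$, and fewer than $R^{c+1}$ probes find a previously unknown needle. In particular, a tame transcript does not win the top session.

**Lemma 5.** *The rounded model has at most $2^{R^{c+9}}$ tame transcripts, and a $1-o(1)$ fraction of seeds produce one.*

*Proof.* In the ideal model, the expected number of previously unknown needles found is at most $BR/k=R^c$. By Lemma 4 and Markov's inequality, the transcript is tame with probability $1-O(1/R)$. An operation reads at most $R+1$ coordinates. Coupling the two models at the first use of each coordinate changes this probability by at most $(R+1)B\cdot2e^{-R}=o(1)$.

Since the adversary is deterministic, its transcript is determined by the times of its new needles and new right guesses, together with the replies to its openings. For a tame transcript in the rounded model, this takes at most
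$$O(R^{c+1}\log B)+\sum_{j=1}^cR^{c-j+1}R^{j+7}<R^{c+9}$$
bits, which gives the count.

Each reply imposes separate conditions on individual coordinates. So the settings that produce a given transcript form a product set. The generator therefore changes the total probability of the tame transcripts by at most $2^{R^{c+9}-R^{c+10}}=o(1)$. □

*Proof.* (Theorem 1(b)) By averaging, it suffices to treat a deterministic algorithm making $T$ queries. Build an adversary that simulates it. The adversary answers 0 to every private action. For a query $(\pi,i)$, it performs those operations of $\pi$ that are allowed when $\pi$ is run on its own, which it can determine from the preceding replies. These operations are also allowed in the adversary's run and get the same replies. It makes at most $RT=B$ operations.

Suppose seed $s$ produces a tame transcript. Then the simulation agrees with the true run on $f_s$ and never sees payoff 1, unless it queries the private action of $s$. Each tame transcript determines at most $T$ private actions, so this exception covers at most $T2^{R^{c+9}}=o(2^L)$ seeds. By Lemma 5, the algorithm queries a maximum for only an $o(1)$ fraction of seeds. □

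## 9 Consequences for Dimensions and Exact Learning

Fix $0<\epsilon<1$, and apply Theorem 1 with $c=\max\{30,\lceil20/\epsilon\rceil\}$. Then $\Gamma\ge(\log|\mathcal F|)^{1-\epsilon}$, and the reduction takes time quasi-polynomial in the size of $\varphi$.

**Theorem 2.** *Suppose that $\dim(\mathcal F)\le Q(\mathcal F)\le\dim(\mathcal F)(\log|\mathcal F|)^{1-\epsilon}$ for all sufficiently large classes with payoffs in $\{0,\frac12,1\}$.*

*(a) If $\dim$ is certifiable, then $\mathrm{coNP}\subseteq\mathrm{NTIME}(2^{\mathrm{polylog}\,n})$.*

*(b) If $\dim$ is computable in quasi-polynomial time, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*(c) Under ETH, there is a $\delta=\Omega(\epsilon^2)$ such that $\dim$ cannot be computed in time $\exp(\exp((\log n)^\delta))$ on tables of size $n$.*

*Proof.* If $\varphi$ is unsatisfiable, then $Q(\mathcal F)\ge T/2$. Otherwise $Q(\mathcal F)<T/(2\Gamma)$. So $\varphi$ is unsatisfiable exactly when $\dim(\mathcal F)\ge T/(2\Gamma)$, which gives (a) and (b).

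For (c), take $\delta=1/(2c(c+12))$. Then $(\log n)^\delta=O(\sqrt v)$, so formulas on $N=2^v$ variables could be decided in time $2^{N^{o(1)}}$. □

The construction also applies to learning Boolean functions from membership queries.

**Theorem 3.** *Theorem 2 holds for Boolean classes with $Q$ replaced by either of the following:*

- *the least average depth, under the uniform prior, of a decision tree identifying $f^*$;*
- *the least number of queries with which a randomized learner identifies every $f^*$ with probability $2/3$.*

*Proof.* Redefine $f_s(\pi,i)$ to be bit $i$ of $s$ if $\pi$ wins the top session, and bit $i$ of the last reply otherwise. Keep the private actions. If $\varphi$ is satisfiable, then $R^5k+L=o(T/\Gamma)$ queries identify $s$.

Otherwise, fix a deterministic learner. As in Section 8, for all but an $o(1)$ fraction of seeds, its first $T$ answers are determined by one of at most $2^{R^{c+9}}$ tame transcripts. It names at most one seed per transcript, so it identifies only an $o(1)$ fraction of seeds within $T$ queries. Both quantities are then at least $T/2$. □

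For the uniform decision tree problem, the algorithm of Li et al. (2020) with $\alpha=(\log|\mathcal F|)^{\epsilon-1}$ attains ratio $O((\log|\mathcal F|)^{1-\epsilon})$ in time $\exp(\exp(O((\log n)^\epsilon)))$. The doubly exponential form of the bound in (c) is thus the right one. We leave open the gap between the exponents $\Omega(\epsilon^2)$ and $\epsilon$.

Since Theorem 1(b) uses the uniform prior, the hardness also applies to min-sum set cover with feedback, and hence to Pandora's box with correlations.

## 10 Functional MAB Regret

Now let each play of $x$ return an independent Bernoulli payoff with mean $f^*(x)$. Let $\mathrm{Reg}(\mathcal F,T)$ be the minimax expected regret over $T$ rounds. The proof below works equally for Gaussian noise of unit variance.

**Theorem 4.** *Theorem 2 holds with $Q(\mathcal F)$ replaced by $\mathrm{Reg}(\mathcal F,T)$, where $T$ is given in unary and $\dim$ may depend on $T$.*

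*Proof.* A MAX algorithm can simulate a MAB algorithm by adding noise itself. If $\varphi$ is unsatisfiable and $f^*$ is uniform, then with probability at least $1/2$ no maximum is played in $T$ rounds. Every other action loses at least $1/2$, so $\mathrm{Reg}(\mathcal F,T)\ge T/4$.

If $\varphi$ is satisfiable, run the algorithm of Section 7, repeating each query $O(\log T)$ times. With probability at least $1-1/T$, all values are recovered correctly, and the maximum found can be played from then on. The regret is $O(T/(\Gamma\log T))=o(T/\Gamma)$. The proof of Theorem 2 now applies with threshold $T/(4\Gamma)$. □

## 11 Very Large Action Sets

The witness for the haystack dimension has a further property: its length does not depend on the number of actions, and it is checked one action at a time. For witnesses of this kind, no complexity assumption is needed.

Fix the number $m$ of functions. Identify an action with its vector of payoffs in $\{0,\frac12,1\}^m$, and a class with a set $X$ of such vectors containing the $m$ unit vectors. A witness that is checked action by action amounts to the set $Y$ of actions it accepts. The strongest bound it can prove is $Q(X)\ge Q(Y)$ for $X\subseteq Y$.

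**Definition 2.** *A* witness system *of length $\lambda$ and gap $r\ge1$ is a family of at most $2^\lambda$ classes such that every class $X$ is contained in a member $Y$ with $Q(Y)\ge Q(X)/r$.*

A haystack witness is a subclass together with a threshold, giving length $m+\log m$ and gap $O(\log m)$. Listing all the actions gives length $3^m$ and gap 1. A fooling-set argument shows that little lies between these extremes.

**Theorem 5.** *Every witness system with gap $r=o(\log m/\log\log m)$ has length at least $2^{m^{1-o(1)}}$.*

*Proof.* Put $t=\lceil10r\log\log m\rceil=o(\log m)$, $b=\lceil\log8t\rceil$ and $W=2^{\lfloor m2^{-3t}\rfloor}$. Each of the $m$ functions independently draws a uniform key $\kappa\in\{0,1\}^b$ and uniform bits $\xi_{w,i}$, for $w\in[W]$ and $i\in[b]$.

For each $y\in\{0,1\}^b$ there is a *key action* paying $\mathbf 1[\kappa=y]$. For each $(w,i)$ there are two *share actions*: side 0 pays $\xi_{w,i}/2$, and side 1 pays $(\xi_{w,i}\oplus\kappa_i)/2$. For $\sigma\in\{0,1\}^W$, let $X_\sigma$ contain the unit vectors, the key actions, and side $\sigma_w$ of every $(w,i)$.

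Consider the events that specify $\kappa$ and the values of at most $t$ share actions from a common $X_\sigma$. There are at most $2^b(4Wb+1)^t$ of them, each of probability $p\ge2^{-t-b}$. Such an event holds for fewer than $pm/2$ functions with probability at most $e^{-pm/8}$. By a union bound, we can fix the draws so that this happens for none of them.

Run a deterministic algorithm on $X_\sigma$ for $t$ queries, answering 0 to key actions and unit vectors. Its tree has at most $2^t$ leaves. The pairs consisting of a leaf and a key not queried on its path are disjoint events of the above kind, with total probability at least $7/8$. They therefore cover at least $7m/16$ functions. At most $t2^t=o(m)$ functions have their unit vector in the tree. On the remaining covered functions, the true run finds no maximum in $t$ queries. Averaging over an algorithm's coins gives $Q(X_\sigma)\ge t/3$.

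If $Y$ contains $X_\sigma$ and $X_{\sigma'}$ with $\sigma\ne\sigma'$, it contains both sides for some $w$, and these reveal $\kappa$. Then $Q(Y)\le2b+1<t/(3r)$. So distinct $\sigma$ need distinct witnesses, and $\lambda\ge W=2^{m^{1-o(1)}}$. □
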